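# Does the ES-Algorithm Forget Its Starting Value? Traps and Ideal Risk in Robust Wavelet Regression

Claude

*Autonomous unpublished manuscript*

## Summary

The ES-algorithm of Oh, Nychka and Lee repeatedly thresholds the wavelet coefficients of empirical pseudo data. We ask whether it forgets where it started. We take compactly supported wavelets, a signal bounded by $B$, and Huber's loss with a fixed cutoff.

Suppose the errors have a density with polynomial tails and the start is a running median of fixed width. Then hard, SCAD and garrote thresholding, at a threshold of order $(\log n)^{1/2}$, have mean squared error at least a negative power of $\log n$ at every iteration. Empirical Bayes thresholding with one weight for all levels is inconsistent.

Now start from zero, with a threshold that is a large enough multiple of $(\log n)^{1/2}$. Then every threshold rule with shrinkage at most three times the threshold comes within a factor $O\{(1+B)^2\log n\}$ of the ideal risk. The errors need only be independent, be centred for Huber's score, and have some mass near zero. For $B\ge1$, no estimator improves the order of this factor.

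*Some key words:* Empirical Bayes; ES-algorithm; Heavy tails; Oracle inequality; Pseudo data; Wavelets.

## 1. Introduction

Oh, Nychka and Lee (2007) turn a least squares smoother into a robust one by a simple iteration: add the clipped residuals to the current fit, smooth the result, and repeat. With soft thresholding, the fixed points of this ES-algorithm minimize a convex criterion. Much of its appeal, however, is that any thresholding rule can be inserted. The version they test uses empirical Bayes thresholding and starts from a running median of three.

Once convexity is given up, the starting value is part of the estimator. We show that it can decide whether the estimator is robust. A short running median lets occasional clusters of outliers through. The fit follows such a cluster, so its residuals are small and clipping does not remove it. Only shrinkage could pull the fit back, and rules designed to have little bias hardly shrink large coefficients.

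Starting from zero has the opposite effect. Clipped residuals are too small to lift a fine-scale coefficient over the threshold, so these coefficients never become active. From this start the unmodified algorithm satisfies an oracle inequality of optimal order, with no moment condition on the errors. With hard thresholding it does so even though every global minimizer of the criterion it descends fails to achieve a polynomial rate.

### 1·1. *Previous work*

Pseudo data go back to Cox (1983), and iteration on clipped residuals to Huber (1981). The equivalence theorem of Oh et al. (2007) concerns quadratic penalties. Sardy et al. (2001) and Loubes and van de Geer (2002) study convex robust criteria with $\ell_1$ penalties.

Donoho and Johnstone (1994) showed that thresholding mimics the ideal risk within a factor of about $2\log n$ in Gaussian noise. Averkamp and Houdré (2003) treat other known error laws, with factors that depend on the tails.

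For errors without a variance, the closest results use medians. Averkamp and Houdré (2005) obtain nonadaptive Besov rates after median filtering, and their Remark 3.5 asks for an ideal-risk theory by that route. Brown et al. (2008) and Cai and Zhou (2009) threshold binned medians and obtain adaptive Besov rates. They assume identically distributed errors with a fractional moment and a density that is smooth near zero, and they restrict the Besov indices. Our Theorem 3 needs none of these conditions and bounds the risk at every bounded signal. On the classes they cover, their block thresholding gives smaller logarithmic factors than ours.

Ollila et al. (2014) propose robust iterative hard thresholding for compressed sensing. Loh (2017) and Pan et al. (2021) analyse local solutions of nonconvex robust regression through restricted curvature of the loss. Such curvature is unavailable over all sparse directions here, because a fine wavelet can be supported entirely on outliers. Our substitute is an energy inequality with slowly varying exponential weights, a device borrowed from partial differential equations.

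### 1·2. *Outline of the paper*

Section 2 defines the algorithm and Section 3 states the theorems. Section 4 draws consequences, and Section 5 concludes. The proofs are in the appendices.

## 2. The ES-algorithm with a general rule

Let $y_i=g_i+\epsilon_i$ for $i=1,\dots,n=2^J$. Indices are cyclic, with distance $d$, and $\|\cdot\|$ is the unnormalized Euclidean norm. We choose units so that Huber's cutoff is one. Thus $\psi(t)=\max\{-1,\min(1,t)\}$ and $\rho(t)=\int_0^t\psi$.

### 2·1. *The iteration*

Let $\mathcal W$ be a discrete orthonormal wavelet basis. Level $j=1,\dots,J$ has $n2^{-j}$ wavelets and as many scaling vectors, centred at the multiples of $2^j$. Level 1 is the finest. The constant vector in $\mathcal W$ is assigned level $J$. For $j<J$, the level $j$ scaling vectors form an orthonormal basis of the span $\mathcal V_j$ of the members of $\mathcal W$ with level above $j$. Let $P_j$ be the projection onto $\mathcal V_j$.

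Given a start $\hat g^0$, the algorithm computes
$$
z^L=\hat g^L+\psi(y-\hat g^L),\qquad
\hat g^{L+1}=\sum_{w\in\mathcal W}\delta(\langle w,z^L\rangle)\,w. \tag{1}
$$
The rule $\delta$ may depend on $w$, on $L$ and on the data.

### 2·2. *Rules and starting values*

Call $\delta$ a *$\lambda$-rule* if $\delta(t)$ lies between $0$ and $t$ and $|t-\delta(t)|\le3\lambda$ for all $t$. Call it a *threshold $\lambda$-rule* if it also vanishes on $[-\lambda,\lambda]$. It has *residual shrinkage at most $\gamma$* if
$$
|t-\delta(t)|\le\gamma+4\lambda^2/|t|\qquad(t\ne0).
$$
Hard thresholding, the nonnegative garrote and SCAD with its usual constant 3·7 are threshold $\lambda$-rules with $\gamma=0$. Soft thresholding has $\gamma=\lambda$.

A start is *local with half-width $k$* if each $\hat g^0_i$ lies between the smallest and largest of the $y_{i'}$ with $d(i,i')\le k$. The running median of three has $k=1$.

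### 2·3. *Empirical Bayes thresholding*

The rule of Johnstone and Silverman (2005) treats $\langle w,z^L\rangle/\sigma$ as normal with unit variance. Its mean has a prior that is Laplace with fixed rate $\tau$ with probability $\pi$, and zero otherwise. The rule returns $\sigma$ times the posterior median.

At each iteration $\pi$ is chosen by marginal maximum likelihood. It is constrained so that the threshold is at most $\sigma(2\log n)^{1/2}$, which forces $\pi\ge1/(n+1)$. The *global* version uses one weight for all levels, as in Section 4·1 of Oh et al. (2007). The *levelwise* version uses one weight per level. We allow $\sigma$ to be re-estimated in any way, provided that $0<\sigma\le\sigma_+$ for a fixed $\sigma_+$.

## 3. Asymptotic theory

### 3·1. *Assumptions*

Assumption 1 is in force throughout. Appendix A discusses all three assumptions.

Assumption 1. a) There is $b\ge1$ such that every level $j$ wavelet or scaling vector is bounded by $b2^{-j/2}$ and vanishes beyond distance $b2^j$ from its centre.

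b) Put $\mathrm{osc}_kw(i)=\max_{d(i,i')\le k}|w(i')-w(i)|$. For level $j$ wavelets, $\|\mathrm{osc}_kw\|\to0$ uniformly as $k2^{-j}\to0$.

Assumption 2. The errors are independent with a common density that is at least $c(1+|t|)^{-\beta}$, and $E|\epsilon_1|^\alpha<\infty$, for some $c,\alpha,\beta>0$.

Assumption 3. The errors are independent, $E\psi(\epsilon_i)=0$, and $P(|\epsilon_i|\le1/2)\ge a$ for a fixed $a\in(0,1)$.

### 3·2. *Local starts*

THEOREM 1. *Suppose Assumption 2 holds, $\|g\|_\infty\le B$ and $\lambda=A(\log n)^{1/2}$, with $A,B>0$ fixed. Run (1) from a local start of half-width $k$, using $\lambda$-rules with residual shrinkage at most $\gamma$.*

*a) If $k$ and $\gamma$ are fixed, there is $K<\infty$ such that, with probability tending to one,*
$$
\inf_{L\ge0}n^{-1}\|\hat g^L-g\|^2\ge(\log n)^{-K}.
$$

*b) If the rules are threshold $\lambda$-rules and $k+\gamma^2=o(\log n)$, then for every $\zeta>0$ the same infimum is at least $n^{-\zeta}$ with probability tending to one.*

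THEOREM 2. *Suppose Assumption 2 holds and $\|g\|_\infty\le B$ with $B$ fixed. Run (1) from a local start of fixed half-width. For global empirical Bayes thresholding there is $c>0$ such that*
$$
P\Big(\inf_{L\ge0}n^{-1}\|\hat g^L-g\|^2\ge c\Big)\to1.
$$
*For the levelwise version, the conclusion of Theorem 1a) holds.*

These bounds hold even for $g=0$, and no stopping rule avoids them. The inconsistency comes from feedback. Surviving clusters look like signal, so they keep the estimated threshold bounded. A bounded threshold in turn lets a positive density of clusters survive.

### 3·3. *Bounded starts*

Put $\theta_w=\langle w,g\rangle$ and $R_\lambda(g)=\sum_w\min(\theta_w^2,\lambda^2)$. Then $R_1$ is the ideal risk of Donoho and Johnstone, and $R_\lambda\le\lambda^2R_1$ for $\lambda\ge1$.

THEOREM 3. *Suppose Assumption 3 holds, and fix $B_0\ge0$ and $\kappa\in(0,1]$. There are $A_0$ and $K$, depending only on $a,b,B_0,\kappa$, with the following property. Let $\lambda=A(\log n)^{1/2}$ with $A\ge A_0$ fixed, and let $n$ be large. With probability at least $1-n^{-5}$, simultaneously for all $g$ and all choices of threshold $\lambda$-rules,*
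$$
\|\hat g^L-g\|^2\le K(1+B)^2\{1+R_\lambda(g)\},\qquad B=\|g\|_\infty, \tag{2}
$$
*in each of the following cases:*

*a) $\|\hat g^0\|_\infty\le B_0$ and $L\ge K(1+B)\log n$;*

*b) the start is arbitrary, the rules satisfy $|\delta(t)|\le(|t|-\kappa\lambda)_+$, and $L$ is large enough, depending on the start and on $g$.*

*In case a), if also $L\le n^2$, then (2) holds for $E\|\hat g^L-g\|^2$.*

Case a) includes $\hat g^0=0$. The threshold does not depend on $B$, and the iterates need not converge. For fixed $B$, the cost is that of $O(\log n)$ wavelet transforms.

The factor $(1+B)^2$ has no counterpart in Gaussian noise, but here it is necessary.

THEOREM 4. *There is $c=c(a,b)>0$ such that the following holds for large $n$. For every $B\ge1$ and every estimator $\hat g$, there are errors satisfying Assumption 3 and a signal with $\|g\|_\infty\le B$ and one nonzero wavelet coefficient for which*
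$$
E\|\hat g-g\|^2\ge cB^2\log n.
$$

Together, Theorems 3 and 4 give
$$
\inf_{\hat g}\ \sup\ \frac{E\|\hat g-g\|^2}{1+R_1(g)}\asymp B^2\log n\qquad(1\le B\le n),
$$
where the supremum is over $\|g\|_\infty\le B$ and all errors satisfying Assumption 3. The ES-algorithm started from zero attains this order.

## 4. Consequences for robust wavelet regression

Remark 1. The condition $k+\gamma^2=o(\log n)$ in Theorem 1b) is sharp in both terms. For $\gamma$ this is Theorem 3b). For $k$, suppose Assumptions 2 and 3 hold and take a running median with $k\ge c\log n$. It is bounded by $B+T$ except with probability at most $n2^{2k+1}P(|\epsilon_1|>T)^{k+1}$, which tends to zero for a large constant $T$. Theorem 3a) then applies with $B_0=B+T$ and $A$ large.

Remark 2. With hard thresholding, (1) is a majorize-minimize algorithm for
$$
F(f)=\sum_i\rho(y_i-f_i)+\tfrac12\lambda^2\,\#\{w:\langle w,f\rangle\ne0\}.
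$$
Under Assumption 2, every global minimizer of $F$ obeys the lower bound of Theorem 1a); see Appendix B. Thus, for sparse signals, the algorithm started from zero is accurate only because it does not find the global minimum.

Remark 3. Suppose $g$ is bounded and $n^{-1/2}\theta$ lies in a Besov sequence ball $b^s_{p,q}$ with $s>(1/p-1/2)_+$. The usual bound on $R_\lambda$ turns (2) into a mean squared error of order $(\log n/n)^{2s/(2s+1)}$ at the design points. For a piecewise polynomial and a wavelet with enough vanishing moments, the order is $(\log n)^2/n$.

Remark 4. In Table 1 of Oh et al. (2007), for *heavisine* and *doppler* with $t_3$ errors, the empirical Bayes version beats the convex method of Sardy et al. at $n=1024$ and loses at $n=4096$. This agrees in direction with Theorem 2, although our constants are too crude to explain the figures. The same authors attribute their difficulty with *bumps* to the resemblance between tall narrow features and outliers. Theorem 4 shows that some such loss is unavoidable.

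## 5. Conclusions

Under polynomial tails, a nearly unbiased rule never lets the ES-algorithm recover from a short running median start. With a large enough threshold, replacing that start by zero gives an oracle inequality of optimal order.

The results have limits. The cutoff is fixed, the design is equally spaced, and $A_0$ is not explicit. Theorems 1 and 2 do not cover normal mixtures, or procedures that discard the finest levels outright. Theorem 3 does not cover empirical Bayes thresholds that are allowed to fall below $\lambda$.

## A Comments on assumptions

Assumption 1 is immediate for the Haar basis. For periodized Daubechies bases it follows from compact support and uniform convergence of the cascade algorithm to a continuous limit (Daubechies, 1992, §6.5). Part b) is needed only for the lower bounds in Theorems 1 and 2 and Remark 2.

Every $t$ distribution, including the Cauchy, satisfies Assumptions 2 and 3. The centring in Assumption 3 identifies $g$, and it holds for all symmetric errors. That assumption permits discrete laws, laws that vary with $i$, and a majority of arbitrarily large outliers.

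## B Proofs of the theorems

The letters $K$ and $c$ denote positive constants that may change from line to line. For a level $j$ vector $u$ and any vector $e$, Assumption 1a) gives
$$
\|u\|_1\le K2^{j/2},\qquad
\sum_{\mathrm{level}(w)>j}|w(i)|\le K2^{-j/2},\qquad
|(P_je)_i|\le K2^{-j}\!\!\sum_{d(i,i')\le2b2^j}\!\!|e_{i'}|. \tag{3}
$$
For a length $\ell\ge1$ and an index $x$, define
$$
\omega_x(i)=\exp\{-d(i,x)/\ell\},\qquad
\|e\|_{1,x}=\sum_i\omega_x(i)|e_i|,\qquad
\|e\|_{2,x}^2=\sum_i\omega_x(i)e_i^2.
$$
Note that $\sum_i\omega_x(i)\le3\ell$. The lemmas cited below are in Appendix C.

### B·1. *Proof of Theorem 1 and Remark 2*

Take $\ell\asymp\lambda^2$ from Lemma 1 with $\eta=1/2$, and let $K_0$ be the large constant of Lemma 2. Consider $T\ge2$, a level $j$ and a height $\Theta$ with
$$
K_0(1+k+\gamma^2)\le2^j\le\lambda^2\le T^22^j,\qquad \Theta=K_0T^2\lambda. \tag{4}
$$
Call a level $j$ wavelet $w$ with centre $x_0$ a *trap* if
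$$
|y_i-\Theta w(i)|\le T\,\Gamma(i)\ \text{ for all }i,\qquad
\Gamma(i)=\exp\{d(i,x_0)/(8\ell)\}. \tag{5}
$$
When Lemma 2 applies, every trap has $\langle w,\hat g^L\rangle\ge7\Theta/8$ for all $L$. Also $|\theta_w|\le KB\lambda\le\Theta/2$ for large $T$. Hence $\|\hat g^L-g\|^2$ is at least the number of traps.

For a), fix $j$ satisfying the first inequality in (4), and take $T=\lambda^{\max(1,2/\alpha)}$. Lemma 2(i) applies. By Lemma 3 there are at least $n\lambda^{-K}$ traps with probability tending to one.

For b), we may assume $\zeta<1/2$. Fix a large $T$ and choose $j$ with $\lambda^2/T^2\le2^j<2\lambda^2/T^2$. For large $n$, (4) holds and Assumption 1b) gives $\Theta\|\mathrm{osc}_kw\|\le\lambda/2$, so Lemma 2(ii) applies. The quantity $p$ in Lemma 3 is at least
$$
2^{-j-1}\exp\{-KA^2(T^{-2}\log T+T^{-\alpha})\log n\}.
$$
This exceeds $n^{-\zeta}$ when $T$, and then $n$, are large.

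For Remark 2, let $f$ minimize $F$ and let $w$ be a trap as in a), with support $S$. Since $|t|-1/2\le\rho(t)\le|t|$,
$$
0\le F(f+\Theta w)-F(f)\le\lambda^2/2+KT2^j+2\sum_{i\in S}|f_i|-\Theta\|w\|_1.
$$
Here $\|w\|_1\ge1$, $T\ge\lambda$ and $j$ is fixed, so $\sum_S|f_i|\ge\Theta/4$ for large $n$. Thus $|f_i-g_i|\ge1$ somewhere in $S$. The supports have bounded overlap, and the claim follows. ∎

### B·2. *Proof of Theorem 2*

We first bound the shrinkage of the posterior median. Let $\Phi$ be the standard normal distribution function, and consider a standardized observation $t>0$. The unnormalized posterior mass on $(-\infty,0]$ is at most $\Phi'(t)$. The mass on $(0,\infty)$ is
$$
\Phi'(t)\,\frac{\pi\tau\,\Phi(t-\tau)}{2\,\Phi'(t-\tau)}, \tag{6}
$$
and there the posterior is a truncated $N(t-\tau,1)$ law.

Put $t_\pi=\{2\log(1/\pi)\}^{1/2}+b_0$, where $b_0\ge\tau+1$ is a large constant depending on $\tau$. For $t\ge t_\pi$, the fraction in (6) is at least 9. The posterior probability above $t-\tau-1$ is then at least $0{\cdot}9\,\Phi(1)>1/2$, so the median is at least $t-\tau-1$. The median is odd in $t$ and lies between $0$ and $t$ (Johnstone and Silverman, 2004, Lemma 2).

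Consequently, whenever $\lambda\ge\sigma_+t_\pi$, the rule is a $\lambda$-rule with residual shrinkage at most $\gamma=\sigma_+(\tau+1)$. Since $\pi\ge1/(n+1)$, the levelwise claim follows from Theorem 1a).

For the global version, let $\lambda$ be a large *constant*, and choose $j$ and $T$ as in the proof of Theorem 1a). With probability tending to one there are at least $n\lambda^{-K}$ traps, where $K$ does not depend on $\lambda$. Put $\pi_0=\lambda^{-K}/5$, and fix $\lambda$ so large that $\sigma_+t_{\pi_0}\le\lambda$.

We show by induction that every estimated weight is at least $\pi_0$. Suppose this holds before step $L$. By Lemma 2(i), every trap has $\langle w,z^L\rangle\ge\Theta/2\ge\lambda$, so its standardized coefficient is at least $t_{\pi_0}$.

Let $1+\beta_w$ be the ratio of the Laplace-normal convolution to the normal density, evaluated at the standardized coefficient. The marginal log likelihood is concave in $\pi$, with derivative
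$$
\sum_w\frac{\beta_w}{1+\pi\beta_w}.
$$
At $\pi_0$ every term is at least $-2$. For a trap, (6) gives $\beta_w\ge1/\pi_0$, so its term is at least $1/(2\pi_0)$. The derivative is therefore at least $5n/2-2n>0$, and the weight at step $L$ is at least $\pi_0$.

Hence all traps persist, and $\|\hat g^L-g\|^2\ge n\lambda^{-K}$ for every $L$. ∎

### B·3. *Proof of Theorem 3*

Constants here depend only on $a,b,B_0,\kappa$. Put $\xi_i=\psi(\epsilon_i)$, $\chi_i=1\{|\epsilon_i|\le1/2\}$, $\nu=4(\log n)^{1/2}$ and $R=R_\lambda(g)$. A subscript $w$ denotes a wavelet coefficient.

Let $m_0=2^{j_0}$ be the largest power of two not exceeding $c_0\lambda^2$. Choose $c_0\le1$ so that every wavelet of level at most $j_0$ has $\|w\|_1\le\kappa\lambda/(2+B_0)$. Call these wavelets *fine*.

We work on the event that Lemma 4 holds at level $j_0$ and $\max_w|\xi_w|\le\nu$. For large $A_0$, Hoeffding's inequality shows that this event has probability at least $1-n^{-5}$. We also take $A_0\ge16$, so that $\nu\le\lambda/4$.

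*Step 1: the fine coefficients vanish.* A fine coefficient that is zero stays zero, because $|\langle w,\psi(y-\hat g^L)\rangle|\le\|w\|_1\le\lambda$. In case a), $\|z^0\|_\infty\le B_0+1$, so $\hat g^1\in\mathcal V_{j_0}$, and (3) gives $\|\hat g^1\|_\infty\le K$. In case b), each fine coefficient decreases in modulus by at least $\kappa\lambda/2$ per step until it vanishes.

From now on let $f\in\mathcal V_{j_0}$ be an iterate, and $f^+$ the next one.

*Step 2: the iterates are bounded.* We have
$$
f_i\psi(y_i-f_i)\le f_i\xi_i-\chi_i|f_i|/2+3(1+B).
$$
This is immediate if $|f_i|\le1+B$. If $f_i>1+B$, it follows from $\psi(y_i-f_i)\le\psi(\epsilon_i-1)\le\xi_i-\chi_i/2$. The remaining case is symmetric.

Apply Lemma 1 with $h=0$ and with $\eta$ equal to the constant $c_1$ of Lemma 4. With Lemma 4b), this gives
$$
Q_x(f^+)\le Q_x(f)-c_1\|f\|_{1,x}+K(1+B)\ell.
$$
Let $U=\max_xQ_x(f)/\ell$. Since $f\in\mathcal V_{j_0}$ and $\ell\asymp m_0$, (3) gives $\|f\|_\infty\le KU^{1/2}$. Thus $Q_x(f)\le KU^{1/2}\|f\|_{1,x}$, and
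$$
U^+\le(U-cU^{1/2})_++K(1+B).
$$
So $U$ falls by at least one per step while it exceeds a large multiple of $(1+B)^2$, and afterwards it stays below $K(1+B)^2$. Hence
$$
\|f\|_\infty\le K(1+B) \tag{7}
$$
for all $L\ge1$ in case a), and eventually in case b).

*Step 3: forming the pseudo data contracts the error.* Put $e=f-g$ and $G=\sum_i\rho(e_i)$. The empirical pseudo data are $g+\xi+r$, where
$$
r_i=e_i+\psi(\epsilon_i-e_i)-\psi(\epsilon_i).
$$
We have $|r_i|\le|e_i|-\chi_i\min(|e_i|,1/2)$, and therefore
$$
\|r\|^2\le\|e\|^2-\tfrac12\sum_i\chi_i\rho(e_i).
$$

Let $q=g-P_{j_0}g$. Split its coefficients according to whether $|\theta_w|\le\lambda$. Using $\rho(s+t)\le2\rho(s)+2\rho(t)$ and $|\theta_w|\le B\|w\|_1$,
$$
\sum_i\rho(q_i)\le R+2\sum_{w\text{ fine},\,|\theta_w|>\lambda}B\|w\|_1^2\le(1+2B)R.
$$
Lemma 4a), applied to $e+q\in\mathcal V_{j_0}$, gives $\sum_i\chi_i\rho(e_i)\ge cG-K\sum_i\rho(q_i)$. Thus
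$$
\|r\|^2\le\|e\|^2-cG+K(1+B)R. \tag{8}
$$

*Step 4: thresholding preserves the contraction.* Let $e^+=f^+-g$. We claim that
$$
\begin{aligned}
(e_w^+)^2\le{}&r_w^2+K\min(\theta_w^2,\lambda^2)+K\nu|r_w|1\{|r_w|>\lambda/2,\ w\text{ not fine}\}\\
&+K\lambda\min(|r_w|,|\theta_w|)1\{|\theta_w|>\lambda/4\}.
\end{aligned}\tag{9}
$$
The number $e^+_w$ lies between $-\theta_w$ and $r_w+\xi_w$, and $|e_w^+|\le|r_w|+4\lambda$. There are two cases.

Suppose $|\theta_w|\le\lambda/4$. If $w$ is fine or $|r_w|\le\lambda/2$, then $e_w^+=-\theta_w$. Otherwise $(e_w^+)^2\le\theta_w^2+r_w^2+3\nu|r_w|$.

Suppose $|\theta_w|>\lambda/4$. If $|e_w^+|\le|r_w+\xi_w|$, then
$$
(e_w^+)^2\le r_w^2+2\nu|r_w|1\{|r_w|>\lambda/2\}+\lambda^2.
$$
For fine $w$ we have $|r_w|\le|\theta_w|+\lambda$, so the middle term is absorbed by the other terms of (9). If instead $|e_w^+|>|r_w+\xi_w|$, then $|e_w^+|\le\min(|\theta_w|,|r_w|+4\lambda)$, and so
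$$
(e_w^+)^2-r_w^2\le8\lambda|e_w^+|\le8\lambda\min(|r_w|,|\theta_w|)+32\lambda^2.
$$
This proves (9).

To sum (9), write $r=r'+r''$ with $r_i'=r_i1\{|r_i|\le1\}$. Then $\|r'\|^2+\|r''\|_1\le2G$. Also
$$
|r_w|1\{|r_w|>\lambda/2\}\le8(r'_w)^2/\lambda+2|r''_w|.
$$
By (3), the third terms of (9) therefore sum to at most $K(\nu/\lambda)G$.

The fourth term occurs for at most $16R/\lambda^2$ wavelets. Fix a small $\eta'\in(0,1)$. On levels with $2^j\le(\lambda/\eta')^2$, use $|\theta_w|\le KB\lambda/\eta'$. On the other levels use
$$
\lambda|r_w|\le\eta'(r'_w)^2+\lambda^2/\eta'+\lambda|r''_w|,
$$
where the terms $\lambda|r''_w|$ sum to at most $K\eta'\|r''\|_1$ by (3). The fourth terms thus total at most $K\eta'G+K(1+B)R/\eta'$.

Choose $\eta'$ small and $A_0$ large. Then (8) and (9) give
$$
\|e^+\|^2\le\|e\|^2-cG+K(1+B)R.
$$
By (7), $G\ge c\|e\|^2/(1+B)$. Iterating from an error of at most $Kn(1+B)^2$ proves (2).

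Finally, in case a) we always have $\|\hat g^L\|\le(B_0+L)n^{1/2}$. For $L\le n^2$, the exceptional event therefore contributes at most $K(1+B)^2$ to the expectation. ∎

### B·4. *Proof of Theorem 4*

Choose $j$ with $c_2\log n\le2^j<2c_2\log n$, where $c_2$ is small. Take $N\ge cn2^{-j}$ level $j$ wavelets $w_1,\dots,w_N$ with disjoint supports. Put $\Theta=B2^{j/2}/b$, $h=\Theta\sum_mw_m$ and $s=(1-a)/3$. Then $\|h\|_\infty\le B$. Define two laws for $y_i$ by the following masses, which are added if two points coincide.

| Point | $0$ | $h_i$ | $B+1$ | $-B-1$ |
|---|---|---|---|---|
| Law 0 | $a$ | $s$ | $s\{1-\psi(h_i)/2\}$ | $s\{1+\psi(h_i)/2\}$ |
| Law 1 | $s$ | $a$ | $s\{1+\psi(h_i)/2\}$ | $s\{1-\psi(h_i)/2\}$ |

Law 0 satisfies Assumption 3 with $g_i=0$, and law 1 satisfies it with $g_i=h_i$. Their likelihood ratio is bounded above and below in terms of $a$.

Under hypothesis $m$, use law 1 on the support of $w_m$ and law 0 elsewhere, so that $g=\Theta w_m$. The pairwise Kullback-Leibler divergences are at most $K2^j\le(\log N)/4$. The signals are $2^{1/2}\Theta$ apart. Fano's inequality gives a maximum risk of at least $c\Theta^2$, which is of order $B^2\log n$. ∎

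For the Haar basis, identically distributed errors suffice. Take $\Theta=B2^{j/2}$ and $P(\epsilon_i=mB)\propto\{(1-a)/(1+a)\}^{|m|}$ for integer $m$.

## C Four lemmas

In Lemmas 1 and 2, constants depend only on the basis unless indicated.

**Lemma 1 Local energy inequality**

*For $\eta\in(0,1)$ there is $K_\eta$ such that, whenever $\lambda\ge1$ and $n\ge K_\eta\lambda^2$, there are $\ell\in[\lambda^2/\eta,K_\eta\lambda^2]$ and quadratic forms $Q_x$ with the following properties.*

*a) $\|e\|_{2,x}/2\le Q_x(e)^{1/2}\le2\|e\|_{2,x}$. Also $\langle w,e\rangle^2\le Q_x(e)$ for every wavelet $w$ with centre $x$ and level $j$ such that $2^j\le\lambda^2$.*

*b) Let one step of (1) with $\lambda$-rules take $f$ to $f^+$. Let $h$ be zero, or a multiple of a level $j$ wavelet $w$ with $2^j\le\lambda^2$ whose coefficient is shrunk in this step by at most $\eta2^{j/2}/(8b)$. Put $e=f-h$ and $e^+=f^+-h$. Then*
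$$
Q_x(e^+)^{1/2}\le Q_x(e)^{1/2}+K\ell^{1/2}, \tag{10}
$$
$$
Q_x(e^+)\le Q_x(e)+2\sum_i\omega_x(i)e_i\psi(y_i-f_i)+\eta\|e\|_{1,x}+K\ell. \tag{11}
$$

Proof: Let $K_1$ be large. Let $m=2^{j_1}$ be the least power of two above $K_1\lambda^2/\eta^2$, and put $\ell=K_1m/\eta$. Let $\mathcal B$ be the orthonormal basis formed by the wavelets of level at most $j_1$ and the scaling vectors of level $j_1$. Writing $x_u$ for the centre of $u$, set
$$
\Omega=\sum_{u\in\mathcal B}\omega_x(x_u)uu^T,\qquad Q_x(e)=e^T\Omega e.
$$
The second claim in a) is immediate.

On the support of a level $j$ member of $\mathcal B$,
$$
|\omega_x(x_u)^t-\omega_x(i)^t|\le K(2^j/\ell)\,\omega_x(i)^t\qquad(t=1/2,\,1).
$$
Supports within a level have bounded overlap. Summing over levels, with Cauchy-Schwarz for $t=1/2$ and the bound $\|u\|_1\|u\|_\infty\le K$ for $t=1$, gives
$$
\sum_{u\in\mathcal B}\big\{\omega_x(x_u)^{1/2}\langle u,e\rangle-\langle u,\omega_x^{1/2}e\rangle\big\}^2\le K(m/\ell)^2\|e\|_{2,x}^2,
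$$
$$
\|\Omega e-\omega_xe\|_1\le K(m/\ell)\|e\|_{1,x}. \tag{12}
$$
The first bound and Parseval's identity prove a).

For b), put $z=f+\psi(y-f)$ and
$$
s=\sum_u\{\langle u,z\rangle-\delta(\langle u,z\rangle)\}\,u.
$$
The sum is over the members of $\mathcal W$ with level above $j_1$, together with $w$ if $h\ne0$. By (3), $\|s\|_\infty\le K\lambda m^{-1/2}+\eta/8\le\eta/4$.

Let $v=\psi(y-f)-s$. The vectors $e^+$ and $e+v$ have the same coefficients on the scaling vectors in $\mathcal B$, and on $w$ if $h\ne0$. On every other member of $\mathcal B$, the coefficient of $e^+$ is that of $e+v$ shrunk towards zero. Hence $Q_x(e^+)\le Q_x(e+v)$.

Since $\|v\|_\infty\le2$, we have $Q_x(v)\le K\ell$, which gives (10). Expanding $Q_x(e+v)$ and applying (12) to the cross term gives (11). ∎

**Lemma 2 Persistence of traps**

*For any sufficiently large constant $K_0$ and $n\ge K\lambda^2$, the following holds. Assume (4), let $w$ be a trap, and let the start be local with half-width $k$. Suppose the rules used before step $L$ are $\lambda$-rules with residual shrinkage at most $\gamma$. Suppose also that either*

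*(i) $T\ge\lambda$, or*

*(ii) they are threshold $\lambda$-rules and $\Theta\|\mathrm{osc}_kw\|\le\lambda/2$.*

*Then $\langle w,\hat g^L\rangle\ge7\Theta/8$ and $\langle w,z^L\rangle\ge\Theta/2$.*

Proof: The constants $K,c,D$ below do not depend on $K_0$. Put $e^L=\hat g^L-\Theta w$ and $H(x)=\Theta\,\Gamma(x)^2/8$. We prove by induction that
$$
Q_x(e^L)^{1/2}\le H(x)\quad\text{for all }x. \tag{13}
$$
At $x=x_0$ this gives both conclusions, by Lemma 1a) and $\|w\|_1\le K\lambda$.

By (5) and $k\le\ell$,
$$
|e_i^0|\le\Theta\,\mathrm{osc}_kw(i)+2T\,\Gamma(i). \tag{14}
$$
For large $K_0$, Assumption 1b) gives $\|\mathrm{osc}_kw\|\le1/64$. Hence
$$
\|e^0\|_{2,x}\le\Theta/64+KT\lambda\Gamma(x)\le H(x)/4,
$$
and $Q_x(e^0)^{1/2}\le H(x)/2$.

Now suppose (13) holds for an iterate $f$, and put $e=f-\Theta w$. The coefficient of the pseudo data on $w$ is at least $\Theta/2$. By (4), it is shrunk by at most
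$$
\gamma+8\lambda^2/\Theta\le(K_0^{-1/2}+8/K_0)2^{j/2}.
$$
So Lemma 1b) applies with $h=\Theta w$.

Fix $x$. If $Q_x(e)^{1/2}\le H(x)/2$, then (10) completes the step at $x$. This always happens at the first step. Otherwise $\|e\|_{2,x}^2\ge H(x)^2/16$. We show that $\|e\|_{1,x}$ is then large enough to make the energy decrease.

By (13), on an interval of length $\ell$ containing $x'$,
$$
\sum e_i^2\le KH(x')^2\le KH(x)^2\exp\{d(x,x')/(2\ell)\}.
$$
So the points with $d(i,x)>D\ell$ contribute at most $KH(x)^2\exp(-D/2)$ to $\|e\|^2_{2,x}$. Fix $D$ so that this is at most $H(x)^2/32$. Then
$$
H(x)^2/32\le\|e\|_{1,x}\max_{d(i,x)\le D\ell}|e_i|. \tag{15}
$$

Put $t=T\,\Gamma(x)$. We claim that
$$
\max_{d(i,x)\le D\ell}|e_i|\le K(t/\lambda)^2\|e\|_{1,x}. \tag{16}
$$
This is immediate when $t/\lambda$ is bounded below, and so in case (i).

In case (ii) with $t/\lambda$ small, let $2^{j'}$ be the largest power of two below $c\lambda^2/t^2$, for a small $c$. Then $j'<j$ by (4). Let $u$ be a wavelet of level at most $j'$ whose support comes within $D\ell$ of $x$. By (14),
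$$
|\langle u,z^0\rangle|\le\lambda/2+Kt\|u\|_1\le\lambda.
$$
Its coefficient therefore vanishes at the first step, and it stays zero because $\|u\|_1\le\lambda$. Thus $e_i=(P_{j'}e)_i$ for $d(i,x)\le D\ell$, and (3) gives (16).

Combining (15) and (16) gives $\|e\|_{1,x}\ge cK_0T\lambda^2\Gamma(x)$. On the other hand, (5) implies
$$
e_i\psi(y_i-f_i)\le-|e_i|+2\{1+T\,\Gamma(i)\}.
$$
So (11) yields
$$
Q_x(e^+)\le Q_x(e)-\|e\|_{1,x}+KT\lambda^2\Gamma(x)\le Q_x(e)
$$
for large $K_0$. This proves (13). ∎

**Lemma 3 Abundance of traps**

*Suppose Assumption 2 and (4) hold, $\|g\|_\infty\le B$ and $\lambda^2=O(\log n)$. There are $K$ and $T_0$, depending only on the basis, the error law and $B$, with the following property. If $T\ge T_0$ and*
$$
p=2^{-j-1}\exp(-K2^j\log T-K\lambda^2T^{-\alpha})\ge n^{-1/2},
$$
*then there are at least $np$ traps with probability tending to one.*

Proof: The support of $w$ has at most $K2^j$ points, and there $|\Theta w(i)|\le KT^3$. By the lower bound on the density, (5) holds at each such point with probability at least $T^{-K}$.

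Off the support, Markov's inequality shows that (5) fails at $i$ with probability at most $K\{T\,\Gamma(i)\}^{-\alpha}\le1/2$. These bounds sum to at most $K\lambda^2T^{-\alpha}$. By independence, $w$ is a trap with probability at least $2^{j+1}p$.

Let $N$ count the level $j$ wavelets for which (5) holds within distance $\ell\log^2n$ of the centre. Then $EN\ge2np$. Each indicator is independent of all but $K\ell\log^2n$ of the others, so $\mathrm{var}(N)\le K\ell(\log n)^2EN$. Chebyshev's inequality gives $P(N\ge np)\to1$.

Finally, $\max_i|y_i|\le\exp\{(\log n)^2/8\}$ with probability tending to one. On that event every wavelet counted by $N$ is a trap. ∎

**Lemma 4 Curvature on a coarse space**

*Suppose Assumption 3 holds, and define $\xi,\chi$ as in Section B·3. There are $c_1\in(0,1)$ and $K$, depending only on $a,b$, with the following property. If $m_0=2^{j_0}\ge K\log n$, then with probability at least $1-n^{-6}$ every $f\in\mathcal V_{j_0}$ satisfies*

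*a) $\sum_i\chi_i\rho(f_i)\ge c_1\sum_i\rho(f_i)$;*

*b) $\sum_i\omega_x(i)(f_i\xi_i-\chi_i|f_i|/2)\le-c_1\|f\|_{1,x}$ for all $x$ and all $\ell\ge m_0/c_1$.*

Proof: Partition the indices into intervals $I$ of length $m_0$. Let $A_I$ and $M_I$ be the averages of $|f_i|$ and $\chi_i|f_i|$ over $I$. Let $N_I$ be the maximum of $m_0^{-1/2}|\langle u,f\rangle|$ over the boundedly many level $j_0$ scaling vectors whose supports meet $I$. Write $I'\sim I$ if the two intervals are within distance $2bm_0$. Then
$$
\max_I|f_i|\le KN_I,\qquad N_I\le K\sum_{I'\sim I}A_{I'}. \tag{17}
$$

Fix a small $\eta>0$. The restrictions to $I$ of the functions with $N_I\le1$ are uniformly bounded. They are Lipschitz images, in the supremum norm, of a cube of bounded dimension. So they have an $\eta/4$-net whose size depends only on $\eta$ and $b$. Hoeffding's inequality on this net and a union bound show that
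$$
M_I\ge aA_I-\eta N_I,\qquad \Big|m_0^{-1}\sum_If_i\xi_i\Big|\le\eta N_I \tag{18}
$$
for all $I$ and $f$, except with probability $K_\eta n\exp(-c_\eta m_0)$. This is at most $n^{-6}$ when $m_0/\log n$ is large.

By (17) and (18), $N_I\le K\sum_{I'\sim I}(M_{I'}+\eta N_{I'})$. Convexity of $\rho$ and the bound $\rho(2t)\le4\rho(t)$ give
$$
\sum_I\rho(N_I)\le K\sum_I\rho(M_I)+K\eta\sum_I\rho(N_I).
$$
For small $\eta$ the last term can be absorbed on the left. Then (17) and Jensen's inequality yield
$$
\sum_i\rho(f_i)\le Km_0\sum_I\rho(M_I)\le K\sum_i\chi_i\rho(f_i),
$$
which is a).

For b), replace $\omega_x$ on each $I$ by its value at one point of $I$. This costs at most $K(m_0/\ell)\|f\|_{1,x}$. By (17) and (18), the sum in b) is then at most
$$
-(a/2-K\eta-Km_0/\ell)\|f\|_{1,x}.
$$
Taking $\eta$ and $c_1$ small completes the proof. ∎
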